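\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Power Allocation over Any Number of Identical Gilbert-Elliott Channels with Three Power Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter divides a power budget $P$ among $N$ independent, identical, positively correlated Gilbert-Elliott channels. Each channel receives $0$, $P/2$ or $P$, and only the channels in use are observed. A good channel carries $R_l$ bits at half power and $R_h$ bits at full power, where $R_l<R_h<2R_l$. For $N=2$, Tang, Mansourifard and Krishnamachari showed that a threshold policy maximizes the discounted throughput. We extend their theorem to every $N$, with no additional assumption on the parameters. At every belief it is optimal either to bet on the most promising channel or to split the power between the two most promising ones. When the other beliefs are fixed, two thresholds on a channel's own belief determine its power. We also show that using only the most promising channels can be strictly suboptimal if the power may be split four ways.
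\end{abstract}

\section{Introduction}

When channels have memory and feedback is available only on the channels in use, a power allocation determines both the current throughput and what the transmitter will know in later slots. Tang, Mansourifard and Krishnamachari \cite{tang} studied this trade-off for two identical Gilbert-Elliott channels with power levels $0$, $P/2$ and $P$. Their main result, Theorem~6 of \cite{tang}, gives an optimal threshold policy on the four sides of the rectangle of reachable beliefs. They left the case of more channels for future work. That case has a new difficulty: the transmitter must decide \emph{which} channels to use, and a less promising channel may be more informative.

Several related problems have been analyzed. In \cite{laourine}, threshold policies are obtained for one channel. In \cite{jiang}, an idle action and a penalty for failure are added to the two-channel model. The closest work on many channels is \cite{li}, which allows an equal split over any subset, states contiguity and symmetry properties, and describes thresholds for three channels. It does not determine which channels to use for general $N$. When the \emph{number} of channels used per slot is fixed and the correlation is positive, choosing the largest beliefs is optimal \cite{zhao,ahmad,ahmadliu}. Sufficient conditions under a time-varying constraint on that number are given in \cite{cohen}. In our problem the number of channels is itself a decision, and it changes the rate. Recently, \cite{meshram} proved monotone allocation for the value functions of a Lagrangian relaxation, under an increasing-differences hypothesis that is verified there when observations do not depend on the action. We treat the exact problem, in which they do.

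We keep the power levels and all parameter assumptions of \cite{tang}, and let $N$ be arbitrary. Our contributions are as follows. (1) Among the $N(N+1)/2$ actions, only two need to be considered: betting on the best channel and balancing over the best two (Theorem~\ref{thm:order}). (2) The power of each channel follows a two-threshold rule on the whole belief space (Theorem~\ref{thm:structure}); the main theorem of \cite{tang} is contained in the case $N=2$. (3) The restriction to the best channels fails if four-way splits are allowed (Theorem~\ref{thm:four}).

The idea of proving an exchange inequality together with a bound on the cost of one misplaced channel comes from \cite{ahmad,ahmadliu}. The passage from convexity to thresholds follows \cite{laourine,tang}. The new ingredient is a system of regret inequalities that controls this cost when a mistake can waste either half or all of the power.

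\section{Problem Formulation}

\subsection*{A. Channel model and assumptions}

There are $N\ge2$ independent channels, each a Markov chain with a good state $1$ and a bad state $0$. A channel in state $s$ is good in the next slot with probability $\lambda_s$, where $0\le\lambda_0\le\lambda_1\le1$. Power is allocated before the current states are known. At the end of the slot, the transmitter learns the states of exactly those channels that received power.

\subsection*{B. Power allocation strategies}

An action is a set $S$ of one or two channels.

\emph{Betting on channel $i$} ($S=\{i\}$): channel $i$ receives power $P$ and carries $R_h$ bits if it is good.

\emph{Balancing over channels $i,j$} ($S=\{i,j\}$): each receives $P/2$ and carries $R_l$ bits if it is good.

A bad channel carries nothing. As in \cite{tang}, $R_l<R_h<2R_l$. We choose units so that $R_l=1$ and $R_h=r\in(1,2)$.

\subsection*{C. POMDP formulation}

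Let $p_i$ be the conditional probability that channel $i$ is good. The belief $p\in[0,1]^N$ is a sufficient statistic \cite{smallwood}. The expected rewards are $g_{\{i\}}(p)=rp_i$ and $g_{\{i,j\}}(p)=p_i+p_j$. Put $\alpha=\lambda_1-\lambda_0$ and $Tx=\lambda_0+\alpha x$, applied to vectors coordinatewise. The map $T$ takes values in $I=[\lambda_0,\lambda_1]$.

For a function $F$, let $E_SF(p)$ be its mean when the coordinates $p_i$, $i\in S$, are replaced by independent Bernoulli$(p_i)$ variables. With discount factor $\beta\in[0,1)$, the optimal values for horizon $n$ satisfy $V^0=0$ and
\[
F^n=\beta V^{n-1}\circ T,\qquad V^n_S=g_S+E_SF^n,\qquad V^n=\max_S V^n_S .
\]
This recursion is a contraction, so these functions converge uniformly to their infinite-horizon counterparts. A policy that always selects a maximizing action is optimal \cite{ross}. We abbreviate $V_{\{i\}}$ and $V_{\{i,j\}}$ to $V_i$ and $V_{ij}$, and call $V-V_S$ the \emph{regret} of $S$.

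\section{Structure of the Optimal Policy}

The proof is an induction on the horizon. In the lemmas, unmarked symbols refer to horizon $n$, a bar to horizon $n-1$, and a tilde to horizon $n+1$.

\subsection*{A: Properties of the value function}

\begin{lem}\label{lem:basic}
$V$ and $F$ are continuous and symmetric, and they are nondecreasing and convex in each coordinate. $V_S$ is affine in $p_i$ for $i\in S$ and convex in each other coordinate. If $\lambda_1<1$, the slope of $F$ in each coordinate is at most $2\lambda_1/(1-\lambda_1)$.
\end{lem}
\begin{proof}
In each coordinate of $S$, the operator $E_S$ replaces a function by its chord. This operator, composition with $T$, and maximization all preserve continuity, monotonicity and convexity in each coordinate. Symmetry is preserved because the channels are identical. Finally, $\operatorname{slope}(F^{n+1})\le\alpha(2+\operatorname{slope}(F^n))$, which gives the bound $2\alpha/(1-\alpha)\le2\lambda_1/(1-\lambda_1)$.
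\end{proof}

By Jensen's inequality, $E_SF\le E_{S'}F$ whenever $S\subseteq S'$. In particular,
\begin{equation}\label{eq:add}
V_{ij}-V_i\ \ge\ p_j-(r-1)p_i\ \ge\ p_j-p_i .
\end{equation}

\emph{Remark.} Lemma~1 of \cite{tang} and Lemma~1 of \cite{li} assert that $V_S$ is also affine in the beliefs of unused channels. This is false in general, and we do not use it. For $N=2$, $\lambda_0=0$, $\lambda_1=1$, $\beta>0$ and infinite horizon, $V_1(1,x)=r+\beta V(1,x)$ is constant near $x=0$ but not on $[0,1]$.

In the remaining lemmas we assume $N\ge3$ and $\lambda_0<\lambda_1$. Define
\[
e(x;v)=xF(1,v)+(1-x)F(0,v)-F(x,v)-(1-x).
\]
This is the value of observing a channel with belief $x$, less the probability that the channel is bad. It is concave in $x$, is at least $x-1$, and vanishes at $x=1$. For $w\in[0,1]^{N-3}$ put
\[
e_2(x;w)=e(x;1,1,w),\qquad e_1(x;w)=e(x;1,0,w),\qquad e_0(x;w)=e(x;0,0,w).
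\]

\begin{definition}
A horizon has the \emph{exchange property} (X) if, for all $x$ and $w$,
\[
e_2(x;w)\le0\quad\text{and}\quad x\,e_2(x;w)+(1-x)\,e_1(x;w)\le0 .
\]
It has the \emph{ordering property} (O) if $V=\max\{V_1,V_{12}\}$ whenever $p_1\ge\dots\ge p_N$.
\end{definition}

\begin{lem}\label{lem:swap}
Let three distinct channels have beliefs $p_i=s$, $p_j=x$ and $p_k=t$, where $x\le s$ and $x<1$. Let $w$ list the other beliefs. Then
\begin{equation}\label{eq:swap}
V_{ki}-V_{kj}\ge-\frac{s-x}{1-x}\,\bigl[t\,e_2(x;w)+(1-t)\,e_1(x;w)\bigr].
\end{equation}
Consequently, (X) implies (O).
\end{lem}
\begin{proof}
The left side is concave in $s$ by Lemma~\ref{lem:basic}. It is zero at $s=x$ by symmetry, and at $s=1$ it equals minus the bracket. This proves \eqref{eq:swap}.

Under (X) the bracket is nonpositive at $t=x$ and at $t=1$, hence for all $t\ge x$. So the worse member of a pair can be replaced, without loss, by an unused channel whose belief is at least as large. (For $x=1$ this is symmetry.) At most two replacements turn any pair into $\{1,2\}$. Also $V_i\le V_{1i}$ for $i\ne1$ by \eqref{eq:add}.
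\end{proof}

\subsection*{B: Properties of the regrets}

We use the constants
\[
\delta=1-\lambda_1,\qquad \eps=\frac{\delta}{1-\lambda_0},\qquad \mu=1-\eps,\qquad \eta=1+\lambda_0-(r-1)\lambda_1 .
\]
They satisfy
\begin{equation}\label{eq:const}
\delta\le\eps\le1-\alpha\le\eta,\qquad \alpha\le\mu\le\lambda_1=\mu+\eps\lambda_0=\lambda_0+(1-\lambda_0)\mu .
\end{equation}

A \emph{list} is a vector $y\in I^{N-1}$. Number its channels $1,\dots,N-1$ in decreasing order of belief. In the state $(s,y)$, the remaining channel has belief $s$ and is numbered $0$. Define
\begin{align*}
A(y)&=(V-V_0)(\lambda_1,y)-\eta, & D(y)&=(V-V_{01})(\lambda_1,y),\\
G(y)&=(V-V_0)(\lambda_0,y)-2, & H(y)&=(V-V_{01})(\lambda_0,y)-1 .
\end{align*}
Thus $G+2$ and $H+1$ are the costs of spending all, or half, of the power on a channel that was just bad. Call $y$ \emph{betting} if $V=V_0$ at $(\lambda_1,y)$, and \emph{balanced} otherwise. For $z\in[0,1]$ and $v\in[0,1]^{N-2}$ we write
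\begin{equation}\label{eq:ab}
a=e(z;1,v),\qquad b=e(z;0,v),\qquad U=\lambda_1a+\delta b .
\end{equation}

\begin{lem}\label{lem:same}
Assume (O). Let $y=(z,v)=(z,z',y'')$ be a list in decreasing order, and put $q=G-H$.

(a) If $y$ is betting, then $A=-\eta$ and $D\le\lambda_1-z$. If $y$ is balanced, then $D=0$ and
\begin{equation}\label{eq:A}
A=U-\lambda_0\le\mu(a-\lambda_0)+\eps q .
\end{equation}

(b) $-1\le q\le\lambda_0a+(1-\lambda_0)b$.

(c) Either $H\le z-1$, or the following both hold, with $v'=(\lambda_0,y'')$:
\begin{align}
H&\le z\,e(z';1,v')+(1-z)\,e(z';0,v')-\lambda_0,\label{eq:H}\\
G&\le z+z'-2+(E_{12}F-F)(\lambda_0,y).\label{eq:G}
\end{align}
\end{lem}
\begin{proof}
The definitions give $(V_{01}-V_0)(s,y)=1-(r-1)s+sa+(1-s)b$. At $s=\lambda_0$ the left side is $q+1$, so
\[
q=\lambda_0a+(1-\lambda_0)b-(r-1)\lambda_0 .
\]
Together with \eqref{eq:add}, this proves (b). If $y$ is betting, (a) follows from \eqref{eq:add}. If $y$ is balanced, (O) gives $V=V_{01}$ at $(\lambda_1,y)$, so $D=0$ and $A=U-\lambda_0$. By \eqref{eq:const}, $U=\mu a+\eps q+\eps(r-1)\lambda_0$, which proves \eqref{eq:A}.

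At $(\lambda_0,y)$ either $V=V_1$ or $V=V_{12}$. In the first case \eqref{eq:add} gives $H\le z-1$. In the second, use $V_{01}\ge\lambda_0+z+E_1F$ for \eqref{eq:H} and $V_0\ge F$ for \eqref{eq:G}.
\end{proof}

At horizon $1$ we have $F=0$, $e(x;v)=x-1$ and $0\le V_S\le2$. Lemmas~\ref{lem:swap} and~\ref{lem:same} therefore give
\begin{equation}\label{eq:base}
\text{at horizon $1$, (X) and (O) hold, and $A,G,H\le0$ for every list.}
\end{equation}

To pass between horizons, let $S\subseteq S'$, where $S'$ is an action, and put $J=\bar V-\bar V_{S'}\ge0$. Then
\begin{equation}\label{eq:reg}
E_SF-F\le E_S(J\circ T)-J\circ T\le E_S(J\circ T).
\end{equation}
Indeed, $\bar V_{S'}\circ T$ is affine in each coordinate of $S$. So the middle expression equals $E_S(\bar V\circ T)-\bar V\circ T\ge0$, and the left side is $\beta$ times this quantity.

\begin{lem}\label{lem:step}
Assume (O) at horizon $n-1$. For $v\in[0,1]^{N-2}$, evaluate the barred regrets at the list $v^+=(Tv,\lambda_0)$. Then, for all $x,x'\in[0,1]$,
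\begin{align}
e(x;1,v)&\le(1-x)\bar A,\label{eq:R1}\\
e(x;0,v)&\le x\bar D+(1-x)\bar H,\label{eq:R2}\\
e(x;0,v)&\le(1-x)(1+\bar G).\label{eq:R3}
\end{align}
Moreover, if $S$ consists of the first two coordinates, then
\begin{equation}\label{eq:R4}
x+x'-2+(E_SF-F)(x,x',v)\le[x(1-x')+x'(1-x)]\bar A+(1-x)(1-x')\bar G .
\end{equation}
\end{lem}
\begin{proof}
Consider balancing over the first two channels at horizon $n-1$. By (O) and \eqref{eq:add}, its regret is $0$ at $(\lambda_1,\lambda_1,Tv)$. It is at most $\bar A+\eta+(r-1)\lambda_1-\lambda_0=\bar A+1$ at $(\lambda_0,\lambda_1,Tv)$, and at most $\bar G+2$ at $(\lambda_0,\lambda_0,Tv)$. So \eqref{eq:reg} gives \eqref{eq:R1} and \eqref{eq:R4}.

For \eqref{eq:R2}, let $S'$ pair the observed channel with the best channel of $v^+$. The regrets are $\bar D$ if the observed channel is good and $\bar H+1$ if it is bad. If $v^+$ is betting, betting on the observed channel has regrets $0$ and $\bar G+2$, which gives \eqref{eq:R3}. If $v^+$ is balanced, \eqref{eq:R3} follows from \eqref{eq:R2}, since $\bar D=0$ and $\bar H\le\bar G+1$.
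\end{proof}

These bounds suffice when the channel memory is short.

\begin{lem}\label{lem:short}
If $\eps\ge1/2$, then (X) holds at every horizon.
\end{lem}
\begin{proof}
We prove (X) and $A,H\le0$ together, starting from \eqref{eq:base}. If they hold at horizon $n-1$, then \eqref{eq:R1} gives (X) at horizon $n$. Also $\bar D\le-\bar A$ for every list, because $\bar D=0$ for balanced lists and $\bar D\le\alpha\le1/2\le\eta$ for betting lists. Hence, for $t\ge x$,
\[
t\,e(x;1,v)+(1-t)\,e(x;0,v)\le[t(1-x)-x(1-t)]\bar A\le0 .
\]
Lemma~\ref{lem:same}(a) and (c) now give $A,H\le0$.
\end{proof}

In Lemmas~\ref{lem:U}--\ref{lem:X} we assume $\eps<1/2$. In this range we allow $A$ and $G$ to be slightly positive. Let
\[
\gamma(z)=\begin{cases}\eps^2z,&\text{if }z>1/3\text{ and }Tz<z,\\ 0,&\text{otherwise.}\end{cases}
\]
This function is nondecreasing. It also satisfies $\gamma(Tz)\le\gamma(z)$, because $Tz>z$ implies $T(Tz)\ge Tz$ and hence $\gamma(Tz)=0$. Put $M=(1-2\eps)G+2\eps H$.

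\begin{definition}
A horizon has property (K) if every list, with largest entry $z$, satisfies:
\begin{itemize}
\item[] (K1) $A\le\gamma(z)$ and $G\le\gamma(z)$;
\item[] (K2) if $H>0$, then $M\le0$;
\item[] (K3) if $A>0$, then $\mu^2A+\eps^2H\le0$;
\item[] (K4) if the list is balanced, then $\mu A+\eps H\le0$.
\end{itemize}
\end{definition}

If (O) and (K) hold at horizon $n-1$ and $m=\max v$, then the largest entry of $v^+$ is $Tm$. So, at $v^+$,
\begin{equation}\label{eq:bars}
\bar A,\ \bar G\le\gamma(m)\le\eps^2m,\qquad \bar D\le\alpha(1-m).
\end{equation}

\begin{lem}\label{lem:U}
Assume (O) and (K) at horizon $n-1$. Let $v\in[0,1]^{N-2}$ and $\max v\le z\le\lambda_1$, and let $a,b,U$ be as in \eqref{eq:ab}.

(a) If $v^+$ is balanced, then $U\le\lambda_0\eps^2$. If also $\bar H\le0$, then $ta+(1-t)b\le\lambda_0\eps^2$ for all $t\in[0,\lambda_1]$.

(b) If $v^+$ is betting, then $a\le-\eps(1-z)$ and
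\begin{gather}
2\eps z\bar D+(1-z)\bar M\le2\eps\mu z,\label{eq:mix}\\
U\le\eps^2\min\{(1-z)(1+\eps z),\ 2\mu z-(1-z)\}\le\eps^2z.\label{eq:U}
\end{gather}
\end{lem}
\begin{proof}
(a) By \eqref{eq:R1} and \eqref{eq:R2}, $ta+(1-t)b\le(1-z)[t\bar A+(1-t)\bar H]$. At $t=\lambda_1$ the bracket is $\lambda_0\bar A+(1-\lambda_0)(\mu\bar A+\eps\bar H)$, which is at most $\lambda_0\eps^2$ by (K1) and (K4). At $t=0$ it is $\bar H$, and it is affine in $t$.

(b) The bound on $a$ is \eqref{eq:R1} with $\bar A=-\eta$. Let $m=\max v$. Since $\bar D\le\mu(1-m)$, inequality \eqref{eq:mix} follows once $(1-z)\bar M\le2\eps\mu zm$. This is clear if $\bar M\le0$. If $\bar M>0$, then $\bar H\le0$ by (K2), so $0<\bar M\le\bar G\le\gamma(m)$. Thus $z\ge m>1/3$, and $(1-z)\bar M\le2z\eps^2m\le2\eps\mu zm$.

Next, $U\le\eps[\max\{b,0\}-\mu(1-z)]$ by \eqref{eq:const}. We have two bounds on $b$:
\[
b\le(1-z)(1+\eps^2z),\qquad b\le2\eps\mu z+(1-2\eps)(1-z).
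\]
The first is \eqref{eq:R3}. For the second, add $2\eps$ times \eqref{eq:R2} to $1-2\eps$ times \eqref{eq:R3}, and use \eqref{eq:mix}. These bounds give the two terms of the minimum in \eqref{eq:U}. If $2\mu z\le1$, the second term is at most $z$. Otherwise $1-z<(1-2\eps)z$, and the first term is at most $z$.
\end{proof}

\begin{lem}\label{lem:K}
If (O) and (K) hold at horizon $n-1$ and (O) holds at horizon $n$, then (K) holds at horizon $n$.
\end{lem}
\begin{proof}
Use the notation of Lemma~\ref{lem:same}.

\emph{(K1) for $A$.} Suppose $A>0$. Then $y$ is balanced and $A=U-\lambda_0$, so $v^+$ is betting by Lemma~\ref{lem:U}(a). Now \eqref{eq:U} gives $z>1/3$ and $\lambda_0<\eps^2z\le(1-\alpha)z$, so $Tz<z$. Hence $A\le\eps^2z=\gamma(z)$.

\emph{(K1) for $G$, and (K2).} By Lemma~\ref{lem:same}(b), \eqref{eq:R1} and \eqref{eq:R3}, we have $q\le(1-z)(1+\gamma(z))$. If $H\le z-1$, it follows that $G=H+q\le\gamma(z)$, and (K2) is vacuous.

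Otherwise \eqref{eq:H} and \eqref{eq:G} hold. For this case only, evaluate the bars at $(v')^+$. Put $c_1=z(1-z')$, $c_2=z'(1-z)\le c_1$ and $c_0=(1-z)(1-z')$. Lemma~\ref{lem:step} gives
\[
G\le(c_1+c_2)\bar A+c_0\bar G,\qquad H\le c_1\bar A+c_2\bar D+c_0\bar H .
\]
The first inequality and \eqref{eq:bars} give $G\le\gamma(z)$. The two together give
\[
M\le[c_1+(1-2\eps)c_2]\bar A+2\eps c_2\bar D+c_0\bar M .
\]
If $(v')^+$ is betting, the first term is at most $-2\eps\mu c_2$. The other two sum to at most $2\eps\mu c_2$, by \eqref{eq:mix} for $(z',v')$. So $M\le0$. If $(v')^+$ is balanced and $H>0$, then \eqref{eq:H} and Lemma~\ref{lem:U}(a), applied to $(z',v')$ with $t=z$, force $\bar H>0$. Then $\bar A\le0$ by (K4), $\bar M\le0$ by (K2), and $\bar D=0$. Again $M\le0$.

\emph{(K3).} Let $A>0$, so that $v^+$ is betting. From \eqref{eq:A} and $a\le-\eps(1-z)$ we get $\eps q\ge A+\mu\eps(1-z)+\mu\lambda_0$. Since $H=G-q$ and $G\le\eps^2z$,
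\[
\mu^2A+\eps^2H\le(\mu^2-\eps)A+\eps^4z-\mu\eps^2(1-z)-\mu\eps\lambda_0 .
\]
We have $\mu^2-\eps\le\mu^2/(1+\eps)$, and $A\le\eps^2(1-z)(1+\eps)$ by \eqref{eq:U}. So the first term is at most $\mu^2\eps^2(1-z)$, and the right side is at most $\eps^3(z-\mu)-\mu\eps\lambda_0$. This is nonpositive because $z-\mu\le\lambda_1-\mu=\eps\lambda_0$.

\emph{(K4).} Let $y$ be balanced. If $A>0$, then $\eps>0$ by (K1), and $\eps(\mu A+\eps H)\le\mu^2A+\eps^2H\le0$. If $A\le0$ and $H\le0$, there is nothing to prove. If $H>0$, then (K2) reads $H+(1-2\eps)q\le0$. So $q<0$, and \eqref{eq:A} gives
\[
\mu A+\eps H\le\mu^2(a-\lambda_0)+\eps^2q .
\]
This is nonpositive if $a\le0$. If $a>0$, then $\bar A>0$ at $v^+$. So $v^+$ is balanced, and $\eps^2\bar H\le-\mu^2\bar A$ by (K3). Lemma~\ref{lem:same}(b), \eqref{eq:R1} and \eqref{eq:R2} then give
\[
\mu^2a+\eps^2q\le(1-z)\lambda_0(\mu^2+\eps^2)\bar A\le\lambda_0\eps^2\le\mu^2\lambda_0 .\qedhere
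\]
\end{proof}

\subsection*{C: Properties of the decision regions}

It remains to propagate (X). We show that if $\tilde e_1$ is positive, then $\tilde e_2$ is negative enough to compensate.

\begin{lem}\label{lem:X}
Let $n\ge2$. If (O) and (K) hold at horizon $n-1$ and (X) holds at horizon $n$, then (X) holds at horizon $n+1$.
\end{lem}
\begin{proof}
For $u\in[0,1]^{N-3}$ let $L(u)=(0,u)^+$, the list with entries $(Tu,\lambda_0,\lambda_0)$. Lemmas~\ref{lem:step} and~\ref{lem:U}, with $v=(0,u)$, bound $e_1(\cdot\,;u)$ and $e_0(\cdot\,;u)$ by the barred regrets at $L(u)$. In particular,
\begin{equation}\label{eq:bet}
L(u)\text{ betting}\ \Longrightarrow\ e_1(s;u)\le-\delta(1-s)\text{ for all }s .
\end{equation}
We will also use
\begin{equation}\label{eq:num}
\delta\le\eps<\tfrac12,\qquad \eps^2-\delta^2=\eps^2\lambda_0(2-\lambda_0)\le\lambda_0/2 .
\end{equation}

\emph{Step 1: the cost of one misplaced half of the power.} Let $z\in I$ be at least as large as every entry of $u$. At the state with $(p_i,p_j,p_l)=(\lambda_0,\lambda_1,z)$ and other beliefs $u$, put $\psi(z;u)=V_{jl}-V_{ij}-1$. Use $E_{jl}F\le E_{ijl}F$, condition on the states of $i$ and $j$, and drop the term containing $e_2\le0$. This gives
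\begin{equation}\label{eq:psi}
\psi(z;u)\le\lambda_0\delta\,e_1(z;u)+(1-\lambda_0)U-\lambda_0,\qquad U=\lambda_1e_1(z;u)+\delta e_0(z;u).
\end{equation}
If $L(u)$ is balanced, then $e_1\le\eps^2$ and $U\le\lambda_0\eps^2$, so $\psi\le\lambda_0(2\eps^2-1)$. Thus
\begin{equation}\label{eq:bal}
L(u)\text{ balanced}\ \Longrightarrow\ \psi(z;u)\le0 .
\end{equation}

\emph{Step 2: $\tilde e_2\le0$.} Both inequalities of (X) are trivial at $x=1$. Fix $x<1$ and $w$, and put
\[
x'=Tx<\lambda_1,\qquad \kappa=\frac{\tilde e_2(x;w)}{1-x},\qquad L=L(Tw).
\]
Consider the states $(s,\lambda_1,\lambda_1,Tw)$ with $s\in I$, and call their first three channels $i,j,l$. By (O) and \eqref{eq:add}, the action $\{j,l\}$ is optimal at all of them. Applying \eqref{eq:reg} at horizon $n+1$ with $S=\{i\}$ and $S'=\{i,j\}$ gives
\begin{equation}\label{eq:k1}
\kappa\le\psi(\lambda_1;Tw).
\end{equation}
If $L$ is balanced, $\kappa\le0$ follows from \eqref{eq:bal}.

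Suppose $L$ is betting. On these states $V=V_{jl}$ is an affine function of $s$ minus
\[
\Lambda(s)=1-s+\lambda_1^2e_2(s;Tw)+2\lambda_1\delta\,e_1(s;Tw)+\delta^2e_0(s;Tw).
\]
The function $\Lambda$ is nonnegative and concave on $[0,1]$, with $\Lambda(1)=0$. Hence $\Lambda(\lambda_1)\ge\delta\Lambda(x')/(1-x')$. Since $1-x'=x\delta+(1-x)(1-\lambda_0)$,
\[
(1-x)(\kappa+1)=\beta[\Lambda(x')-x\Lambda(\lambda_1)-(1-x)\Lambda(\lambda_0)]\le(1-x)(1-\lambda_0)\frac{\Lambda(x')}{1-x'} .
\]
Now $e_2\le0$, \eqref{eq:bet}, \eqref{eq:R2} and \eqref{eq:R3} give
\begin{equation}\label{eq:k2}
\kappa\le(1-\lambda_0)\delta^2(f-2\lambda_1)-\lambda_0,\qquad f=\min\Bigl\{\frac{x'}{1-x'}\bar D(L)+\bar H(L),\ 1+\bar G(L)\Bigr\}.
\end{equation}
Note that
\begin{equation}\label{eq:f}
f\le2\bar D(L)+\bar H(L)\ \text{ if }x'\le\tfrac23,\qquad f\le\tfrac54<\lambda_1+x'\ \text{ if }x'>\tfrac23 .
\end{equation}
If $\bar H(L)\le0$, this gives $f\le2\lambda_1$. If $\bar H(L)>0$, then $\bar G(L)\le0$ by (K2), so $f\le1\le2\lambda_1$. In both cases $\kappa\le0$.

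\emph{Step 3: an upper bound on $\tilde e_1$.} By Step 2 we may assume $\tilde e_1(x;w)>0$. Call the first two channels of the state $(s,\lambda_1,\lambda_0,Tw)$ $i$ and $j$, and let $J(s)=V-V_{ij}$ there. As $J(\lambda_1)=0$, inequality \eqref{eq:reg} gives
\begin{equation}\label{eq:J}
0<\tilde e_1(x;w)\le(1-x)(J(\lambda_0)-1)-J(x').
\end{equation}
So $J(\lambda_0)>1$. Since $V_j-V_{ij}\le1$, property (O) shows that at $s=\lambda_0$ it is optimal to pair $j$ with a best remaining channel $l$. The belief $z$ of $l$ exceeds $\lambda_0$, since otherwise $J(\lambda_0)=0$ by symmetry. Hence $w$ is nonempty. Write $w=(w_1,w')$ with $w_1=\max w$, so that $z=Tw_1$, and put $u=(\lambda_0,Tw')$.

We have $\psi(z;u)=J(\lambda_0)-1>0$, so $L(u)$ is betting by \eqref{eq:bal}. Then \eqref{eq:bet}, \eqref{eq:psi} and \eqref{eq:U} give $0<U\le\eps^2z$, and in particular $\delta>0$. From $U>0$ and \eqref{eq:bet},
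\begin{equation}\label{eq:e0}
e_0(z;u)>\lambda_1(1-z).
\end{equation}
From \eqref{eq:psi} and \eqref{eq:num},
\[
J(\lambda_0)-1\le\eps^2z-\lambda_0\le\delta^2(z-\lambda_0)=\alpha\delta^2w_1 .
\]
If $x<w_1$, then \eqref{eq:swap}, $e_2\le0$ and \eqref{eq:bet} give, at $s=x'$,
\[
J(x')\ge V_{jl}-V_{ji}\ge\delta^2(z-x')=\alpha\delta^2(w_1-x).
\]
If $x\ge w_1$ we use $J(x')\ge0$. In either case \eqref{eq:J} yields
\[
\tilde e_1(x;w)\le\alpha\delta^2x\,(1-\max\{x,w_1\})=x\,\delta^2(\lambda_1-\max\{x',z\}).
\]
The second inequality of (X) will therefore follow from
\begin{equation}\label{eq:goal}
\kappa\le-\delta^2(\lambda_1-\max\{x',z\}).
\end{equation}

\emph{Step 4: an upper bound on $\bar H(L)$.} The list $L$ is $(Tz,T^2w',\lambda_0,\lambda_0)$. Let $p^\circ$ be the state $(\lambda_0,L)$ with its last entry raised to $T\lambda_0$. In $p^\circ$, channel $1$ has belief $Tz$ and the other beliefs form the betting list $L(u)$. Apply \eqref{eq:reg} to $e_0(z;u)$, with $S'$ the bet on the observed channel:
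\[
e_0(z;u)+1-z\le(1-z)\bigl(\bar G(L(u))+2\bigr)-(\bar V-\bar V_1)(p^\circ).
\]
Here $\bar G(L(u))\le\eps^2z$ by \eqref{eq:bars}, and $(\bar V_1-\bar V_{01})(p^\circ)\le Tz-\lambda_0=\alpha z$ by \eqref{eq:add}. With \eqref{eq:e0} we obtain
\[
(\bar V-\bar V_{01})(p^\circ)-1\le(\eps^2+\alpha-1)z-\lambda_1(1-z)\le-\lambda_1(1-z).
\]
Returning from $p^\circ$ to $(\lambda_0,L)$ lowers one belief, outside $\{0,1\}$, by $\alpha\lambda_0$. By Lemma~\ref{lem:basic}, this does not increase $\bar V$, and it decreases $\bar V_{01}$ by at most $2\lambda_1\lambda_0/\delta$. Since $\lambda_1\delta\le1/4$,
\begin{equation}\label{eq:HL}
\delta^2\bar H(L)\le-\delta^2\lambda_1(1-z)+\lambda_0/2 .
\end{equation}

\emph{Step 5: proof of \eqref{eq:goal}.} Suppose $L$ is balanced. By \eqref{eq:R1}, \eqref{eq:R2} and \eqref{eq:bars}, we have $e_1(\lambda_1;Tw)\le\delta\eps^2z$ and $e_0(\lambda_1;Tw)\le\delta\bar H(L)$. The total coefficient of $e_1$ in \eqref{eq:psi} lies in $[0,1]$. So \eqref{eq:k1} and \eqref{eq:HL} give
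\[
\kappa\le\delta\eps^2z-(1-\lambda_0)\delta^2\lambda_1(1-z)-\lambda_0/2 .
\]
By \eqref{eq:num}, $\delta\eps^2z\le\delta^3z+\lambda_0/4$ and $\lambda_0\delta^2\le\lambda_0/4$. Therefore $\kappa\le\delta^3z-\delta^2\lambda_1(1-z)=-\delta^2(\lambda_1-z)$.

Suppose $L$ is betting. By \eqref{eq:bars}, $\bar D(L)\le\lambda_1(1-z)$. With \eqref{eq:HL}, both cases of \eqref{eq:f} give $\delta^2f\le\delta^2(\lambda_1+x')+\lambda_0/2$. Then \eqref{eq:k2} yields
\[
\kappa\le-(1-\lambda_0)\delta^2(\lambda_1-x')-\lambda_0/2\le-\delta^2(\lambda_1-x').
\]
Each of the two bounds on $\kappa$ implies \eqref{eq:goal}.
\end{proof}

\begin{thm}\label{thm:order}
Let $N\ge2$, $0\le\lambda_0\le\lambda_1\le1$, $R_l<R_h<2R_l$ and $\beta\in[0,1)$, with power levels $0,P/2,P$. For every finite or infinite horizon and every belief with $p_1\ge\dots\ge p_N$,
\[
V(p)=\max\{V_1(p),\,V_{12}(p)\}.
\]
That is, it is optimal either to bet on the best channel or to balance over the best two.
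\end{thm}
\begin{proof}
For $N=2$ this follows from \eqref{eq:add}. If $\lambda_0=\lambda_1$, then $F$ is constant and only the immediate reward matters. Otherwise, by Lemma~\ref{lem:swap}, it suffices to prove (X). For $\eps\ge1/2$ this is Lemma~\ref{lem:short}.

Let $\eps<1/2$. By \eqref{eq:base}, (X) and (K) hold at horizon $1$. By \eqref{eq:base} and \eqref{eq:R1}, (X) holds at horizon $2$, and then so does (K), by Lemma~\ref{lem:K}. If both hold up to horizon $n\ge2$, then Lemma~\ref{lem:X} gives (X) at horizon $n+1$, and Lemma~\ref{lem:K} gives (K) there. The infinite-horizon statement follows by letting $n\to\infty$.
\end{proof}

\subsection*{D: The structure of the optimal policy}

\begin{thm}\label{thm:structure}
Under the assumptions of Theorem~\ref{thm:order}, single out any channel and number it $0$. Fix the beliefs $y_1\ge\dots\ge y_{N-1}$ of the other channels in $[0,1]$, and put $y_2=0$ if $N=2$. There are thresholds $\rho_2(y)\le y_1\le\rho_1(y)$ such that, when channel $0$ has belief $x\in[0,1]$, it is optimal to give it the power
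\[
\begin{cases}
0,&\text{if }x<\rho_2(y),\\
P/2\ \ (\text{with the other half on channel }1),&\text{if }\rho_2(y)\le x\le\rho_1(y),\\
P,&\text{if }x>\rho_1(y).
\end{cases}
\]
With $r=R_h/R_l$, the thresholds satisfy
\[
y_2\le\rho_2(y)\le\max\{y_2,(r-1)y_1\},\qquad \min\{1,y_1/(r-1)\}\le\rho_1(y)\le1 .
\]
\end{thm}
\begin{proof}
For $x\in[y_1,1]$, Theorem~\ref{thm:order} leaves the actions $\{0\}$ and $\{0,1\}$. The difference $V_{01}-V_0$ is affine in $x$ and is at least $y_1-(r-1)x$. So the part of $[y_1,1]$ where it is nonnegative is an interval $[y_1,\rho_1]$, with $\rho_1$ as stated.

For $x\in[y_2,y_1]$, the remaining actions are $\{1\}$ and $\{0,1\}$. The difference $V_{01}-V_1$ is continuous and concave in $x$ and is at least $x-(r-1)y_1$. So the part of $[y_2,y_1]$ where it is nonnegative is an interval $[\rho_2,y_1]$, with $\rho_2$ as stated.

For $x<y_2$, channel $0$ is not among the best two, and by Theorem~\ref{thm:order} it need not be used.
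\end{proof}

Taking $N=2$, $y_1\in\{\lambda_0,\lambda_1\}$ and $x\in I$ recovers the threshold structure in Theorem~6 of \cite{tang}.

For general $N$, the ranking of the channels can be kept in a queue, as in \cite{zhao,ahmadliu}. A channel seen to be good moves to the front, a channel seen to be bad moves to the back, and the others keep their order. The only decision left is whether to use the first channel of the queue or the first two. This also removes $N$ from the dynamic program.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:order}, if $N\ge2n$, then $V^n(p)$ depends only on the $2n$ largest beliefs. Given these in order, it can be computed in $O(n6^n)$ arithmetic operations. It differs from the infinite-horizon value by at most $2R_l\beta^n/(1-\beta)$.
\end{cor}
\begin{proof}
The two actions of Theorem~\ref{thm:order} have $2+4$ successor beliefs. Since $T$ is nondecreasing, the $2n-2$ largest entries of each successor are determined by the observations and the $2n$ largest entries of $p$. Induction proves the first two claims. The last holds because a slot yields at most $2R_l$ bits.
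\end{proof}

\section{A Counterexample for Four-Way Splits}

Theorem~\ref{thm:order} does not follow from symmetry and positive correlation alone. Suppose, as in \cite{li} but without penalties, that the power may be split equally among $k$ channels, each of which then carries $R_k$ bits if it is good. The rate assumption of \cite{li} is that $R_k$ strictly decreases and $kR_k$ strictly increases with $k$.

\begin{thm}\label{thm:four}
Let $N=5$, and allow all nonempty sets of at most four channels, or all nonempty sets. There are such rates, parameters $0<\lambda_0<\lambda_1<1$ and $\beta<1$, and a belief $p_1>\dots>p_5$ at which the only optimal action for the infinite horizon is $\{1,3,4,5\}$.
\end{thm}
\begin{proof}
Start with $\lambda_0=0$, $\lambda_1=1$ and $p=(1,4t,3t,2t,t)$ for small $t>0$. Let $kR_k=1$ for $k\le2$ and $kR_k=1+\sqrt{1-\beta}$ for $k\ge3$, with $\beta$ close to $1$. Measure the loss relative to a transmitter that knows all the states. Call a belief \emph{resolved} if three channels are known to be good or three are known to be bad. From a resolved belief no further loss is necessary.

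Only finitely many beliefs are reachable. Suppose a stationary policy uses only known channels at an unresolved belief. It then stays there forever, and with positive probability it loses at least $\sqrt{1-\beta}$ in every slot. Its loss from that belief tends to infinity as $\beta\to1$. So, for $\beta$ near $1$, every optimal action at an unresolved belief tests a new channel, and resolution takes at most four slots. The losses of such actions converge, as $\beta\to1$, to those of the following finite problem: test at least one new channel per slot until the belief is resolved, and pay in each slot the fraction of the channels in use that are bad.

Compare the first actions in this problem. Omitting channel $1$ costs at least $1-O(t)$. Using channel $1$ with one or two others costs at least $\frac12+\frac12-O(t)$, since a second slot is needed when channels $2,\dots,5$ are all bad. Using all five channels costs $\frac45-O(t)$. Finally, use channel $1$ with three others whose beliefs sum to $\sigma$. The first slot costs $(3-\sigma)/4$. A second slot is needed precisely when exactly one of the three is good, which has probability $\sigma+O(t^2)$. It is then best to test the last channel together with the two good ones, at cost $\frac13+O(t)$. The total is
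\[
\tfrac34+\tfrac{\sigma}{12}+O(t^2).
\]
For small $t$, the unique best first action is therefore $\{1,3,4,5\}$.

Fix such a $t$, and then fix $\beta$ close enough to $1$. The action values are continuous in the rates and transition probabilities, being uniform limits of finite-horizon values. So this action remains the only optimal one when $\lambda_0,\lambda_1$ move slightly into $(0,1)$ and a small positive constant is added to every $R_k$. The resulting rates satisfy both strict monotonicity conditions.
\end{proof}

\section{Conclusion}

For identical, positively correlated channels with power levels $0,P/2,P$ and rates $R_l<R_h<2R_l$, the threshold structure found in \cite{tang} for two channels holds for any number of channels. An optimal transmitter needs only the best one or two channels in each slot. The corresponding statement fails for four-way splits. We have not settled three-way splits, and for general $N$ the thresholds are characterized through the value function rather than in closed form.

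\end{document}
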